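# Unbiased Estimators For Softmax Must Memorize Or Recompute

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax over many classes is expensive, so it is often estimated from a sample of the classes. Lin, Liu and Lin showed that every such estimator is biased when the sampling distribution is chosen without looking at the logits. Kernel-based samplers escape this result, because they use a precomputed index that depends on all class embeddings. We ask whether any index can remove the bias, and we give an exact answer. The index may hold any finite number of smooth functions of the embeddings, and the estimator may read $k$ of them, adaptively and at random. We prove that, at all but finitely many queries, an unbiased estimator can be replaced by a linear index of the same size from which $k$ reads give every logit exactly. For algebraic indexes there are no exceptions. Consequently, with $n$ negative classes, a set of queries can be served without bias if and only if it lies in the union of a finite set and finitely many subspaces of dimension at most $k/n$. In particular, serving all queries in dimension $d$ takes $nd$ reads, however large the index is.

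## 1 Introduction

In language modeling, retrieval and recommendation, logits are usually inner products between a query $h\in\mathbb R^d$ and class embeddings. Let $v^+$ be the embedding of the target class. Let $V\in\mathbb R^{n\times d}$ be the table whose rows $v_1,\dots,v_n$ embed the negative classes. The logits are $\hat y^+=\langle v^+,h\rangle$ and $\hat y_i^-=\langle v_i,h\rangle$, and the probability of the target is

$$F_h(V)=\frac{e^{\hat y^+}}{e^{\hat y^+}+\sum_{i=1}^n e^{\hat y_i^-}}. \tag{1}$$

The derivative of $\log F_h$ with respect to $\hat y^+$ is $1-F_h$, so an unbiased gradient with respect to the logits contains an unbiased estimate of (1). Evaluating (1) directly reads all $nd$ entries of $V$.

Lin, Liu and Lin [1] proved that no function of the target logit and fewer than $n$ sampled negative logits is unbiased for (1). Their Assumption 3.2 requires the sampling distribution to be independent of the logits. In their Appendix D, they observe that the samplers of [2, 3] violate this assumption. For example, a sampler with weights $(\hat y_i^-)^2$ obtains its normalizer from

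$$\sum_{i=1}^n(\hat y_i^-)^2=h^\top (V^\top V)\,h, \tag{2}$$

where $V^\top V$ is computed before the query arrives. A few stored numbers thus carry information about every logit. The quadratic kernel is only one possible choice, which raises the following question.

> *If we may choose what to precompute from $V$, for which queries can softmax be estimated without bias from $k$ stored numbers?*

There are two obvious methods. We can *memorize* the values $F_h(V)$ for finitely many queries. We can also *recompute* all logits: if we store $Vb$ for each $b$ in a basis of a subspace $W$, then $n\dim W$ reads give $Vh$ for every $h\in W$. Neither method needs randomness.

We show that nothing else enlarges the set of queries that can be served. For smooth indexes of any finite size,

$$\begin{gathered}H\subseteq\mathbb R^d\text{ can be served without bias using }k\text{ reads}\\ \iff\quad H\subseteq(\text{a finite set})\cup W_1\cup\dots\cup W_J\ \text{ for subspaces with }\dim W_j\le k/n.\end{gathered} \tag{3}$$

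This follows from a stronger theorem that also preserves the size of the index.

The result depends on both the exponential and the division in (1). The denominator alone has an unbiased estimator with $d$ reads, obtained by sampling one class. If squares replace the exponentials, then (2) gives the whole ratio exactly with $O(d^2)$ reads.

Section 2 reviews earlier work, and Section 3 gives the model and the results. Section 4 contains the lemmas, a sketch and the proof of the main theorem. Section 5 concludes. The appendices hold the remaining proofs and extensions, and Table 1 lists the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $n$, $d$ | Number of negative classes, embedding dimension |
| $V$, $h$ | Table of negative embeddings, query |
| $U\subseteq\mathbb R^{n\times d}$ | Nonempty open set of tables |
| $c_1,\dots,c_m$ | Cells of the index, with $c_S=(c_j)_{j\in S}$ |
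| $w_1,\dots,w_L$ | Sampling probabilities of the index |
| $k$ | Largest number of cells read |
| $[m]$ | $\{1,\dots,m\}$ |
| $a_i=e^{\hat y_i^--\hat y^+}$, $Z=1+\sum_i a_i$ | Relative weights and normalizer, so $F_h=1/Z$ |

## 2 Related Works

Three lines of work bear on our question.

- **Reducing cost or bias with an index.** Blanc and Rendle [2] sample from a polynomial kernel using a tree of feature sums. They also prove that the sampled softmax gradient is unbiased only when classes are drawn from softmax itself, which is a statement about one estimator. Other indexes use random Fourier features [3], clusters [4] or inner product search [5, 6]. The lower bounds in [6] concern approximation with a black-box search oracle. We let both the index and the estimator be designed freely.

- **Lower bounds on reads.** The closest results are [1] and that of Zhang [7], who shows that an exact sampler knowing an interval for each weight must sometimes read every weight. In both, a read reveals one class, so an unread logit can be changed while everything observed stays fixed. This is no longer possible when stored numbers mix the classes. Our model is a real-valued version of the cell-probe model, in which lower bounds for exact matrix-vector multiplication are known over finite fields [8]. Our theorem shows that an unbiased estimate of the single number (1) is as demanding as the exact product $Vh$.

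- **Superpositions of functions.** The expectation of an estimator is a weighted sum of arbitrary outer functions of fixed inner functions. Such sums represent all continuous functions if the inner functions are suitable continuous [9] or Lipschitz [10] functions. Vitushkin [11] and Henkin [12] showed that this fails in the plane for continuously differentiable inner functions. Their non-representable function is chosen after the inner functions, whereas our index may be tailored to softmax. Eliminating outer functions by a differential equation goes back at least to Ostrowski [13]. For linear inner functions, a product of directional derivatives does the job [14]. Our Lemma 4.1 adapts this device to nonlinear inner functions by the standard method of good filtrations for $\mathcal D$-modules [15].

## 3 Problem Definition and Main Result

Throughout, $v^+$ is fixed and known, which can only help the estimator. The table $V$ ranges over a nonempty open set $U$, which may be arbitrarily small.

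**Definition 3.1.** An *index* consists of finitely many $C^\infty$ real functions on $U$: *cells* $c_1,\dots,c_m$ and *sampling probabilities* $w_1,\dots,w_L\ge0$ with $\sum_l w_l=1$.

An *estimator with $k$ reads* for a query $h$ is a measurable randomized procedure that knows $h$ but not $V$. It first receives, at no charge, an outcome $l\in[L]$ drawn with probability $w_l(V)$. It then adaptively reads at most $k$ of the values $c_j(V)$ and outputs a real number $s$. It is *unbiased* if $\mathbb E[s]=F_h(V)$ for almost every $V\in U$.

There is no limit on $m$, $L$ or computation, and different queries may use unrelated estimators. A piecewise smooth index is covered by restricting $U$ to one piece. Discrete data that are constant on that piece, such as hash buckets or cluster labels, are then free. If the index is built from a random seed, our results apply to each value of the seed.

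We impose one condition on all estimators.

**Assumption 3.2.** The function $V\mapsto\mathbb E|s|$ is locally integrable on $U$.

For example, it suffices that the second moment of $s$ be bounded on $U$ by a constant depending on $h$. The theorem of [1] needs no such condition.

Let $\mathcal T$ be the real algebra generated by the entries of $V$ and the functions $\cos\langle\Omega,V\rangle$ and $\sin\langle\Omega,V\rangle$ for $\Omega\in\mathbb R^{n\times d}$. We call an index *algebraic* if each $c_j$ and each $w_l$ satisfies on $U$ a nonzero polynomial equation with coefficients in $\mathcal T$. Trees of polynomial feature sums and trees of Fourier feature sums are algebraic.

**Theorem 3.3.** *For every index there are a table $V_0\in U$ and a finite set $E\subset\mathbb R^d$ with the following property. Define the linear forms*

$$\ell_j(V)=\langle\nabla c_j(V_0),V\rangle,\qquad j\in[m].$$

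*If a query $h\notin E$ has an unbiased estimator with $k$ reads, then there is $S\subseteq[m]$ with $|S|\le k$ such that, as linear forms in $V$,*

$$\langle v_i,h\rangle\in\operatorname{span}\{\ell_j: j\in S\}\qquad\text{for every } i\in[n]. \tag{4}$$

*If the index is algebraic, we can take $E=\emptyset$.*

In other words, we can replace each cell by its linearization and discard the sampler. Outside $E$, the same number of reads then gives every logit exactly. The exceptions cannot be removed in general, since a cell may memorize $F_h(V)$. Theorem 3.3 yields the classification (3).

**Corollary 3.4.** *Let $H\subseteq\mathbb R^d$. There is an index for which every $h\in H$ has an unbiased estimator with $k$ reads if and only if $H$ lies in the union of a finite set and finitely many linear subspaces of dimension at most $k/n$. In particular, such a set $H$ is finite if $k<n$ and has measure zero if $k<nd$.*

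We next return to the setting of [1], which has logits but no embeddings. The following corollary allows the dependence on the logits that their Assumption 3.2 excludes.

**Corollary 3.5.** *Fix $\hat y^+$. Suppose that $k$ classes are drawn from a joint distribution that depends on all logits. The estimator sees these classes, their logits, and $t$ further real statistics of all logits, whose choice may depend on the sample.*

1. *If $k+t<n$ and the distribution and statistics are semialgebraic functions of the logits, then no estimator is unbiased on any nonempty open set of negative logits.*
2. *If $k+t<n$ and they are arbitrary $C^\infty$ functions, then $\operatorname{Softmax}(\beta\hat y^+,\beta\hat y_1^-,\dots,\beta\hat y_n^-)$ has an unbiased estimator for only finitely many $\beta\in\mathbb R$.*
3. *If $k+t\ge n$, then suitable polynomial statistics allow softmax to be computed exactly.*

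For instance, suppose that we sample from a polynomial kernel of any degree and tell the estimator the normalizer. Every estimator remains biased, even with $n-2$ samples.

The corollaries are proved in Appendix B. Appendix C treats log-softmax, gradients and exact samplers, and Appendix D treats normalized embeddings. Appendix E shows that the theorem fails with Lipschitz cells, with infinitely many cells, or with a bound on the expected number of reads.

## 4 Main Proof

We first state four lemmas, then outline the argument, and finally prove Theorem 3.3.

### 4.1 Preliminaries

Fix a table $V_0$, and let $x=(x_1,\dots,x_p)$ list the $p=nd$ entries of $V-V_0$. Let $\mathbb F$ be the fraction field of the ring $\mathbb R[[x]]$ of formal power series. For a smooth function $u$, we write $\bar u$ for its Taylor series at $x=0$. For a differential operator, the bar applies to each coefficient. We identify analytic functions, such as $a_i$ and $Z$, with their Taylor series.

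A *differential subfield* is a subfield $K\subseteq\mathbb F$ that contains $\mathbb R$ and is closed under $\partial_1,\dots,\partial_p$. Given $K$, let $\mathcal D$ be the ring of operators $\sum_\alpha b_\alpha\partial^\alpha$ with $b_\alpha\in K$. Let $\mathcal D_t$ consist of those of order at most $t$, with $\mathcal D_t=0$ for $t<0$. A *vector field* is an operator $\sum_\nu b_\nu\partial_\nu$.

The lemmas are proved in Appendix A. The first gives a common left multiple with a known leading part.

**Lemma 4.1.** *Let $M\ge1$ and $T_j=X_j+b_j\in\mathcal D$ for $j\in[M]$, where $X_j$ is a vector field and $b_j\in K$. There are $r\ge1$ and $D,Q_1,\dots,Q_M\in\mathcal D$ such that $D=Q_jT_j$ for every $j$ and*

$$D-(X_1\cdots X_M)^r\in\mathcal D_{rM-1}. \tag{5}$$

The second lets us apply this formal operator although the estimator need not be differentiable.

**Lemma 4.2.** *Let $T_1,\dots,T_M$ be differential operators with smooth coefficients near $0$. Suppose that a smooth function $u$ equals $\sum_j u_j$ almost everywhere near $0$, where $u_j$ is locally integrable and $T_ju_j=0$ as a distribution. If $D=Q_j\bar T_j$ for every $j$, for operators $Q_j$ with coefficients in $\mathbb F$, then $D\bar u=0$.*

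The third uses the division in softmax.

**Lemma 4.3.** *Suppose that $K$ contains the entries of $V$ and that $a_1,\dots,a_n$ are algebraically independent over $K$. Let $X_1,\dots,X_M\in\mathcal D$ be vector fields, each with $X_j\hat y_i^-\ne0$ for some $i$, and let $D$ satisfy (5). Then $D(A/Z)\neq0$ for every $A\in K[a_1,\dots,a_n]$ not divisible by $Z$. If also $D1=0$, then $D\log Z\ne0$.*

The fourth uses the exponential. Recall that $a_i=e^{\langle v_i-v^+,h\rangle}$ depends on $h$.

**Lemma 4.4.** *The series $a_1,\dots,a_n$ are algebraically independent over $K$*

1. *for all but countably many $h$, if $K$ is countably generated over $\mathbb R$;*
2. *for every $h\ne0$, if every element of $K$ is algebraic over the fraction field of $\mathcal T$.*

We also use Wilkie's theorem [16]: every subset of $\mathbb R$ that is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$ is a finite union of points and intervals. Applying this to coordinate projections shows that a countable definable subset of $\mathbb R^d$ is finite.

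### 4.2 Sketch of Proof for Theorem 3.3

Consider ordinary sampling first. Each term of the expectation omits some logit, so the mixed derivative in all $n$ negative logits annihilates it. The same derivative sends $1/Z$ to

$$(-1)^n\,n!\,\frac{a_1\cdots a_n}{Z^{n+1}}\neq0.$$

With an index, each term is instead constant along some vector field, up to its sampling probability. These fields need not commute, so their product need not annihilate the expectation. The proof has four steps.

1. We choose $V_0$ and list the vector fields along which each set of cells is constant.
2. We decompose the expectation into terms that satisfy first-order equations.
3. If (4) fails for every small $S$, each term has such an equation along a field that moves a logit. Lemmas 4.1 and 4.2 combine them into one equation $DF_h=0$.
4. The highest power of $1/Z$ in $DF_h$ can cancel only if the $a_i$ are algebraically dependent over the index. This happens for countably many queries at most, and Wilkie's theorem leaves finitely many exceptions.

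### 4.3 Proof of Theorem 3.3

*Proof.* **Step 1: the base point.** Write $dc_S$ for the Jacobian of $c_S$. Choose $V_0\in U$ to maximize the bounded integer-valued function

$$\sum_{S\subseteq[m]}\operatorname{rank}dc_S(V)+\sum_{l=1}^L\mathbf 1\{w_l(V)>0\}.$$

Each summand is lower semicontinuous, so it is at least its value at $V_0$ on some neighborhood of $V_0$. By maximality, every summand is constant near $V_0$. We work in such a neighborhood. There, each $w_l$ with $l$ outside $\mathcal L=\{l:w_l(V_0)>0\}$ vanishes identically.

For each $S$, select a maximal nonsingular square submatrix of $dc_S(V_0)$. Since the rank is constant, Cramer's rule gives a set $\mathcal X_S$ of smooth vector fields that form a basis of $\ker dc_S(V)$ at each $V$ near $V_0$. Their coefficients are rational functions of the first derivatives of the cells, with denominators nonzero at $V_0$. Let $\mathcal X=\bigcup_S\mathcal X_S$, a finite set. We regard the value $X(V_0)$ of a field as an $n\times d$ matrix, so that

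$$(X\hat y_i^-)(V_0)=(X(V_0)h)_i. \tag{6}$$

A linear form lies in the span of other linear forms exactly when it vanishes on their common kernel. Hence (4) is equivalent to

$$X(V_0)h=0\qquad\text{for every }X\in\mathcal X_S. \tag{7}$$

Let $K$ be the field generated over $\mathbb R$ by the Taylor series of the entries of $V$, of the $c_j$ and $w_l$, and of all their derivatives. It is a countably generated differential subfield. For $X\in\mathcal X$ and $l\in\mathcal L$, put

$$T_{X,l}=X-\frac{Xw_l}{w_l}.$$

Both $\bar X$ and $\bar T_{X,l}$ have coefficients in $K$. For every nonempty $\mathcal Y\subseteq\mathcal X$, apply Lemma 4.1 to the list of all operators $\bar X$ and $\bar T_{X,l}$ with $X\in\mathcal Y$ and $l\in\mathcal L$. Call the resulting operator $D_{\mathcal Y}$. None of these choices depends on $h$ or on an estimator. Define

$$\mathcal Y(h)=\{X\in\mathcal X:X(V_0)h\ne0\},\qquad E=\{h:\mathcal Y(h)\ne\emptyset\text{ and }D_{\mathcal Y(h)}F_h=0\}. \tag{8}$$

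**Step 2: the expectation.** Suppose that $h$ has an unbiased estimator with $k$ reads. For $l\in\mathcal L$, $|S|\le k$ and $z\in\mathbb R^S$, simulate the estimator on outcome $l$. Answer a request for cell $j\in S$ with $z_j$, and abort on any other request. Let $g_{l,S}(z)$ be the expected output of this simulation, where runs that abort or do not read all of $S$ count as zero. Set $g_{l,S}(z)=0$ if this expectation does not converge absolutely.

Splitting the actual runs by their outcome and by the set of cells read gives

$$F_h(V)=\sum_{l\in\mathcal L}\sum_{|S|\le k}w_l(V)\,g_{l,S}(c_S(V)) \tag{9}$$

almost everywhere near $V_0$. Each term is at most $\mathbb E|s|$ in absolute value. Since $w_l>0$, Assumption 3.2 shows that $g=g_{l,S}\circ c_S$ is locally integrable.

Let $X\in\mathcal X_S$ have local flow $\varphi_\tau$. Then $c_S\circ\varphi_\tau=c_S$, so $g\circ\varphi_\tau=g$. For a test function $\psi$ and small $\tau$, a change of variables gives

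$$\int g\,\psi=\int g\cdot(\psi\circ\varphi_\tau)\det d\varphi_\tau .$$

Differentiating at $\tau=0$ gives $\int g\operatorname{div}(\psi X)=0$. That is, $Xg=0$ as a distribution. By the product rule,

$$T_{X,l}(w_l\,g)=w_l\,Xg=0. \tag{10}$$

**Step 3: one equation for softmax.** Suppose that (7) fails for every $S$ with $|S|\le k$. Then each such $\mathcal X_S$ contains a field in $\mathcal Y(h)$, and in particular $\mathcal Y(h)\neq\emptyset$. By (10), every term of (9) is annihilated by one of the operators used to construct $D_{\mathcal Y(h)}$. We group the terms by operator and apply Lemma 4.2 to obtain

$$D_{\mathcal Y(h)}F_h=0 .$$

Hence $h\in E$. This proves (4) for queries outside $E$.

**Step 4: the size of $E$.** Let $h\in E$. By (6), each $X\in\mathcal Y(h)$ has $\bar X\hat y_i^-\ne0$ for some $i$. Lemma 4.3 with $A=1$ then shows that $a_1,\dots,a_n$ are algebraically dependent over $K$. By Lemma 4.4(1), $E$ is countable.

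We next show that $E$ is definable. Fix $\mathcal Y$, and multiply $D_{\mathcal Y}$ on the left by a common denominator, so that its coefficients lie in $\mathbb R[[x]]$. Each coefficient of the series $D_{\mathcal Y}F_h$ is now a finite linear combination of derivatives $\partial^\alpha F_h(V_0)$, with real weights independent of $h$. Let $A_i(h)$ be the value of $a_i$ at $V_0$, which is the exponential of a linear form in $h$. By the chain rule,

$$\partial^\alpha F_h(V_0)=\frac{P_\alpha(h,A_1(h),\dots,A_n(h))}{(1+\sum_iA_i(h))^{|\alpha|+1}} \tag{11}$$

for a real polynomial $P_\alpha$. The denominator is positive. Thus $D_{\mathcal Y}F_h=0$ says that a countable family of polynomials vanishes at $(h,A_1(h),\dots,A_n(h))$. By Hilbert's basis theorem, finitely many of these polynomials have the same common zeros, so the condition is definable.

The condition $\mathcal Y(h)=\mathcal Y$ is semialgebraic, and there are finitely many $\mathcal Y$. Therefore $E$ is definable. Since it is countable, it is finite.

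Finally, suppose that the index is algebraic. Taking Taylor series is a ring homomorphism and is injective on $\mathcal T$. Hence $\bar c_j$ and $\bar w_l$ are algebraic over the fraction field of $\mathcal T$. That field is closed under differentiation, so differentiating minimal polynomials shows that all derivatives of $\bar c_j$ and $\bar w_l$ are algebraic over it too. Lemma 4.4(2) now excludes every $h\ne0$ from $E$. Also $0\notin E$, because $\mathcal Y(0)=\emptyset$. Thus $E=\emptyset$. □

## 5 Conclusions

We determined the sets of queries on which a finite smooth index supports unbiased softmax estimation with a fixed number of reads. Apart from finitely many queries, the task is equivalent to computing all logits exactly from a linear index of the same size. The bias found in [1] therefore persists for the kernel samplers excluded there, and no better choice of smooth features removes it. Our argument does not bound the magnitude of the bias or the number of exceptional queries. It would be interesting to know whether that number is at most linear in $m+L$.

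## References

[1] L.-C. Lin, Y. Liu, and C.-J. Lin. Sampled estimators for softmax must be biased. *NeurIPS*, 2025.

[2] G. Blanc and S. Rendle. Adaptive sampled softmax with kernel based sampling. *ICML*, 2018.

[3] A. S. Rawat, J. Chen, F. Yu, A. T. Suresh, and S. Kumar. Sampled softmax with random Fourier features. *NeurIPS*, 2019.

[4] W. Bendada and G. Salha-Galvan. Two-level softmax sampling done right: Correcting bias from size imbalance and dispersion. arXiv:2610.10483, 2026.

[5] S. Mussmann, D. Levy, and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. *UAI*, 2017.

[6] S. Zharkov, K. Singal, A. Padaki, and A. Andoni. Attention via black-box vector search. arXiv:2610.10135, 2026.

[7] J. Zhang. The round complexity of exact sampling with interval weights. arXiv:2612.22215, 2026.

[8] R. Clifford, A. Grønlund, and K. G. Larsen. New unconditional hardness results for dynamic and online problems. *FOCS*, 2015.

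[9] A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 114:953–956, 1957.

[10] B. L. Fridman. An improvement in the smoothness of the functions in A. N. Kolmogorov's theorem on superpositions. *Dokl. Akad. Nauk SSSR*, 177:1019–1022, 1967.

[11] A. G. Vitushkin. A proof of the existence of analytic functions of several variables not representable by linear superpositions of continuously differentiable functions of fewer variables. *Dokl. Akad. Nauk SSSR*, 156:1258–1261, 1964.

[12] G. M. Henkin. Linear superpositions of continuously differentiable functions. *Dokl. Akad. Nauk SSSR*, 157:288–290, 1964.

[13] A. Ostrowski. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.*, 8:241–298, 1920.

[14] P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM J. Sci. Stat. Comput.*, 5:175–191, 1984.

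[15] R. Hotta, K. Takeuchi, and T. Tanisaki. *D-Modules, Perverse Sheaves, and Representation Theory*. Birkhäuser, 2008.

[16] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9:1051–1094, 1996.

[17] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[18] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

## A Proof of Lemmas

### A.1 Proof of Lemma 4.1

*Proof.* Consider the left $\mathcal D$-module

$$\mathcal M=\bigoplus_{j=1}^M\mathcal D/\mathcal DT_j$$

and its element $e=(1,\dots,1)$. An operator $D$ is a left multiple of every $T_j$ exactly when $De=0$. Let $\mathcal M_t$ be the image of $(\mathcal D_t)^M$ in $\mathcal M$.

For $B\in\mathcal D_t$, the commutator $[T_j,B]$ lies in $\mathcal D_t$, and $T_jB\equiv[T_j,B]$ modulo $\mathcal DT_j$. So $T_j$ does not raise the order in the $j$th summand. Every other $T_i$ raises it by at most one. Therefore $P=T_1\cdots T_M$ maps $\mathcal M_t$ into $\mathcal M_{t+M-1}$, and

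$$P^re\in\mathcal M_{r(M-1)}\qquad\text{for every }r\ge1. \tag{12}$$

Put $\mathcal N_t=\mathcal De\cap\mathcal M_t$. We claim that there is an integer $b\ge0$ with

$$\mathcal N_t\subseteq\mathcal D_{t+b}\,e\qquad\text{for every }t. \tag{13}$$

The graded ring $\bigoplus_t\mathcal D_t/\mathcal D_{t-1}$ is the polynomial ring $K[\xi_1,\dots,\xi_p]$, which is Noetherian. The graded module $\bigoplus_t\mathcal M_t/\mathcal M_{t-1}$ is generated by $M$ elements. Hence its submodule $\bigoplus_t\mathcal N_t/\mathcal N_{t-1}$ has finitely many homogeneous generators. Represent them by elements $B_\mu e\in\mathcal N_{t_\mu}$ with $t_\mu\ge0$, and choose $b$ so that every $B_\mu$ lies in $\mathcal D_b$.

Modulo $\mathcal N_{t-1}$, each element of $\mathcal N_t$ equals $\sum_\mu C_\mu B_\mu e$ for some $C_\mu\in\mathcal D_{t-t_\mu}$. This sum lies in $\mathcal D_{t+b}\,e$. Since $\mathcal N_{-1}=0$, induction on $t$ proves (13).

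Take $r=b+1$, so that $r(M-1)+b=rM-1$. By (12) and (13), $P^re=Be$ for some $B\in\mathcal D_{rM-1}$. Then $D=P^r-B$ satisfies $De=0$. It also satisfies (5), because $P^r-(X_1\cdots X_M)^r\in\mathcal D_{rM-1}$. □

### A.2 Proof of Lemma 4.2

*Proof.* After multiplying on the left by a common denominator, we may assume that $D$ and all $Q_j$ have coefficients in $\mathbb R[[x]]$. It suffices to show that $D\bar u$ has zero constant term, because the same argument applies to $\partial^\alpha D=(\partial^\alpha Q_j)\bar T_j$ for every $\alpha$.

By Borel's theorem, every formal power series is the Taylor series of a smooth function. Choose smooth operators $D'$ and $Q_j'$ whose Taylor series are $D$ and $Q_j$. The coefficients of $R_j=D'-Q_j'T_j$ vanish to infinite order at $0$, and so do those of its adjoint $R_j^*$. Since $T_ju_j=0$, we have $D'u=\sum_jR_ju_j$ as distributions.

Take a test function $\psi$ with integral one, and put $\psi_\varepsilon(x)=\varepsilon^{-p}\psi(x/\varepsilon)$. Then

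$$\int(D'u)\,\psi_\varepsilon=\sum_j\int u_j\,R_j^*\psi_\varepsilon. \tag{14}$$

Each derivative of $\psi_\varepsilon$ grows at most like a fixed power of $1/\varepsilon$. On the support of $\psi_\varepsilon$, the coefficients of $R_j^*$ are $O(\varepsilon^q)$ for every $q$. Hence $R_j^*\psi_\varepsilon\to0$ uniformly as $\varepsilon\to0$. By local integrability, the right side of (14) tends to zero. The left side tends to $(D'u)(0)$, which is the constant term of $D\bar u$. □

### A.3 Proof of Lemma 4.3

*Proof.* By assumption, $K[a]=K[a_1,\dots,a_n]$ is a polynomial ring. It is closed under each $\partial_\nu$, because $\partial_\nu a_i=(\partial_\nu\hat y_i^-)a_i$. The element $Z$ has degree one and is therefore prime. For each $j$,

$$X_jZ=\sum_i(X_j\hat y_i^-)\,a_i$$

has degree one and no constant term, so $Z$ does not divide it. Thus $Z$ does not divide $G=\prod_j(X_jZ)^r$.

Let $\mathcal P_t=Z^{-t}K[a]$ and $\rho=rM$. For a vector field $X\in\mathcal D$ and $B\in K[a]$,

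$$X\Big(\frac B{Z^t}\Big)\equiv-t\,\frac{B\cdot XZ}{Z^{t+1}}\pmod{\mathcal P_t}. \tag{15}$$

In particular, operators in $\mathcal D_{\rho-1}$ map $\mathcal P_1$ into $\mathcal P_\rho$. Using (5) and applying (15) repeatedly, we get

$$D\Big(\frac AZ\Big)\equiv(-1)^\rho\rho!\,\frac{AG}{Z^{\rho+1}}\pmod{\mathcal P_\rho}.$$

Since $Z$ does not divide $AG$, the right side is not in $\mathcal P_\rho$. Hence $D(A/Z)\ne0$.

If $D1=0$, the difference in (5) has no term of order zero. It therefore sends $\log Z$ into $\mathcal P_{\rho-1}$, because $\partial^\alpha\log Z\in\mathcal P_{|\alpha|}$ for $|\alpha|\ge1$. Starting from $X\log Z=(XZ)/Z$ and applying (15), we obtain

$$D\log Z\equiv(-1)^{\rho-1}(\rho-1)!\,\frac G{Z^\rho}\pmod{\mathcal P_{\rho-1}}.$$

This is nonzero for the same reason. □

### A.4 Proof of Lemma 4.4

*Proof.* We use the standard fact that the functions $e^{\langle\Lambda,V\rangle}$, for distinct $\Lambda\in\mathbb C^{n\times d}$, are linearly independent over the polynomials in $V$. By analyticity, so are their Taylor series.

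(1) Write $a_i(h)$ to display the query. Suppose that $h_1,\dots,h_J$ are linearly independent over $\mathbb Q$. The monomial $\prod_{i,j}a_i(h_j)^{\alpha_{ij}}$ is a positive multiple of $e^{\langle\Lambda,V\rangle}$, where row $i$ of $\Lambda$ is $\sum_j\alpha_{ij}h_j$. Distinct monomials give distinct $\Lambda$. Hence the $nJ$ series $a_i(h_j)$ are algebraically independent over $\mathbb R$.

Let $K_t$ be generated over $\mathbb R$ by the first $t$ generators of $K$. Let $E_t$ be the set of $h$ for which $a_1(h),\dots,a_n(h)$ are algebraically dependent over $K_t$. If the queries $h_1,\dots,h_J$ above all lie in $E_t$, then adjoining the $n$ series of any one of them raises the transcendence degree by at most $n-1$. Therefore

$$nJ\le\operatorname{trdeg}_{\mathbb R}K_t\big(a_i(h_j):i\in[n],\,j\in[J]\big)\le t+(n-1)J,$$

so $J\le t$. Thus $E_t$ lies in a finite-dimensional $\mathbb Q$-vector space and is countable. Any dependence over $K$ is a dependence over some $K_t$, and $\bigcup_tE_t$ is countable.

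(2) Suppose that $\sum_\alpha q_\alpha a^\alpha=0$, a finite sum over $\alpha\in\mathbb Z_{\ge0}^n$ with $q_\alpha\in\mathcal T$. Each $q_\alpha$ is a finite sum of polynomials times functions $e^{\sqrt{-1}\langle\Omega,V\rangle}$ with $\Omega$ real. Each $a^\alpha$ is a positive multiple of $e^{\langle\alpha h^\top,V\rangle}$. Since $h\ne0$, distinct pairs $(\alpha,\Omega)$ give distinct matrices $\alpha h^\top+\sqrt{-1}\,\Omega$. Hence every $q_\alpha$ is zero.

So the $a_i$ are algebraically independent over the fraction field of $\mathcal T$. They remain independent over its algebraic closure within $\mathbb F$, which contains $K$. □

## B Proof of Corollaries

### B.1 Proof of Corollary 3.4

*Proof.* Suppose that an index serves $H$. For $|S|\le k$, let $W_S$ be the set of $h$ satisfying (4). It is a linear subspace. If $b_1,\dots,b_t$ is a basis of $W_S$, then the $nt$ forms $\langle v_i,b_j\rangle$ are linearly independent and lie in the span of $|S|$ forms. Hence $t\le k/n$. By Theorem 3.3, $H\subseteq E\cup\bigcup_{|S|\le k}W_S$.

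Conversely, for each of the given subspaces, store the cells $\langle v_i,b\rangle$ for $i\in[n]$ and $b$ in a basis. Any query in that subspace is answered exactly with at most $k$ reads. For each query $h$ in the finite set, store the cell $F_h(V)$. If $k=0$, let the free outcome instead contain one independent bit of mean $F_h(V)$ for each such $h$. □

### B.2 Proof of Corollary 3.5

*Proof.* Take $d=1$, $v^+=\hat y^+$ and $v_i=\hat y_i^-$. Then $F_\beta$ is the softmax of the logits multiplied by $\beta$. Let the outcomes be the $k$-tuples of classes, with their given probabilities. Let the cells be the $n$ logits and all statistics used for any tuple. The estimator then makes at most $k+t$ reads. If $k+t<n$, condition (4) fails for every $\beta\ne0$, so Theorem 3.3 gives part 2.

A semialgebraic function on $\mathbb R^n$ is $C^\infty$ on a dense open set, and it satisfies a nonzero polynomial equation with polynomial coefficients [17]. In part 1, any nonempty open set therefore contains an open set $U\neq\emptyset$ on which the index is smooth and algebraic. Then $E=\emptyset$, so $\beta=1$ has no unbiased estimator.

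For part 3, read $\min(k,n)$ distinct negative logits and use the statistics $\sum_i(\hat y_i^-)^j$ for $j\in[t]$. Subtraction gives the first $t$ power sums of the unread logits, of which there are at most $t$. Newton's identities determine their multiset, and hence softmax. □

## C Log-Softmax, Gradients and Exact Sampling

**Proposition C.1.** *Theorem 3.3 remains true, possibly with a different finite set $E$, when $F_h$ is replaced by $\log F_h$, by the probability of a negative class, or by a coordinate of $\nabla_h\log F_h$.*

*Proof.* Define $E$ by (8) with the new function. Steps 1–3 use only the smoothness of that function.

The probability of class $i$ is $a_i/Z$. Coordinate $t$ of $\nabla_h\log F_h$ is $A/Z$ with $A=\sum_i(v^+_t-v_{it})a_i$. Neither numerator is divisible by $Z$, so Lemma 4.3 applies in Step 4. For $\log F_h=-\log Z$, note that $D_{\mathcal Y}$ is a left multiple of a vector field $\bar X$. Hence $D_{\mathcal Y}1=0$, and the last part of Lemma 4.3 applies.

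In each case, the derivatives that occur in Step 4 are polynomials in $h$ and the $A_i(h)$, divided by powers of $1+\sum_iA_i(h)$. The undifferentiated logarithm does not occur, because $D_{\mathcal Y}1=0$. So $E$ is definable as before. □

Theorem 3.3 also applies to procedures that draw a class exactly from softmax with at most $k$ reads. The indicator that the target was drawn is a bounded unbiased estimator of $F_h$.

## D Normalized Embeddings

The method of [3] uses embeddings of unit length, and such tables do not form an open subset of $\mathbb R^{n\times d}$. Let $d\ge2$, and let $\mathcal V$ be the manifold of tables with unit rows. It is connected and has dimension $n(d-1)$. In Definition 3.1 and Assumption 3.2, now take $U$ open in $\mathcal V$ and use surface measure.

**Proposition D.1.** *For any index on $U$ and any $k<n(d-1)$, the queries that have an unbiased estimator with $k$ reads lie in finitely many hyperplanes.*

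The threshold is sharp when $U$ lies in a coordinate chart, since the $n(d-1)$ coordinates determine $V$.

*Proof.* Run Section 4.3 with an analytic chart $x$ centered at $V_0$ and $p=n(d-1)$, omitting the final paragraph on algebraic indexes. The only new fact needed is the one behind Lemma 4.4(1): the functions $e^{\langle\Lambda,V\rangle}$ with distinct real $\Lambda$ have linearly independent Taylor series on $\mathcal V$.

Suppose that a finite sum $\sum_\Lambda\gamma_\Lambda e^{\langle\Lambda,V\rangle}$ with nonzero real coefficients has zero Taylor series. By analyticity it vanishes on $\mathcal V$. A nonzero linear form vanishes only on a nowhere dense subset of $\mathcal V$, so there is $V'\in\mathcal V$ for which the numbers $\langle\Lambda,V'\rangle$ are distinct. Choose $V''\in\mathcal V$ whose rows are orthogonal to the corresponding rows of $V'$.

The sum vanishes at $V'\cos\theta+V''\sin\theta$ for every real $\theta$, and hence for every complex $\theta$. At $\theta=\sqrt{-1}\,\tau$, its terms have moduli $|\gamma_\Lambda|e^{\langle\Lambda,V'\rangle\cosh\tau}$. One term dominates as $\tau\to\infty$, a contradiction.

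We conclude that, outside a finite set, each query with an unbiased estimator satisfies (7) for some $|S|\le k$. Since $k<p$, the set $\mathcal X_S$ contains a field with $X(V_0)\ne0$. So (7) confines $h$ to a hyperplane depending only on $S$. The finite set is also covered by finitely many hyperplanes. □

## E Necessity of the Hypotheses

Let $p=nd\ge2$, and identify tables with points $x$ of $U=(0,1)^p$. Each of the following relaxations permits a bounded unbiased estimator for every query.

**Lipschitz cells.** By Fridman's refinement [10] of Kolmogorov's theorem [9], there are Lipschitz functions $\psi_{j\nu}:[0,1]\to\mathbb R$ such that every continuous $f$ on $[0,1]^p$ has the form

$$f(x)=\sum_{j=1}^{2p+1}\Phi_j(c_j(x)),\qquad c_j(x)=\sum_{\nu=1}^p\psi_{j\nu}(x_\nu),$$

with continuous $\Phi_j$ depending on $f$. Take $f=F_h$, draw $j$ uniformly and output $(2p+1)\Phi_j(c_j(x))$. Thus a Lipschitz index with $2nd+1$ cells needs one read, while a smooth index of any finite size needs $nd$.

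**Infinitely many cells.** Extend $F_h$ from $[0,1]^p$ to a smooth $2\pi$-periodic function, with Fourier series

$$\sum_{\omega\in\mathbb Z^p}\big(\alpha_\omega\cos\langle\omega,x\rangle+\beta_\omega\sin\langle\omega,x\rangle\big).$$

In the manner of random features [18], draw $\omega$ with probability proportional to $(1+\|\omega\|)^{-p-1}$. Read the cosine and the sine, and output the corresponding term divided by its probability. The coefficients decay faster than any power of $\|\omega\|$, so the estimator is bounded and unbiased. The same example shows that Theorem 3.3 does not extend to expectations taken over an index seed with infinitely many values.

**Expected number of reads.** With probability $\varepsilon$, read the whole table and output $F_h(V)/\varepsilon$. Otherwise output zero. This estimator is unbiased and makes $\varepsilon nd$ reads on average. As in [1], the limit $k$ must therefore hold on every run.
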